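# Step-Dependent Accuracy in Stochastic Cubic Regularization: Counterexamples and Tight Cost Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheinberg and Xie proposed a stochastic cubic regularization method in which a halving loop matches the accuracy of the derivatives to the length of the step. We show that the $O(\epsilon^{-3/2})$ high probability bound stated for this version of the method is false. On a two-dimensional quadratic with an unbiased gradient oracle, the probability of ever reaching an $\epsilon$-stationary point tends to zero with $\epsilon$. Even with Gaussian noise, the method can need $\Omega(\epsilon^{-3/2}(\log\log\frac1\epsilon)^{1/4})$ iterations.

We then determine what a correct replacement for the loop must cost, when a gradient of accuracy $M$ and failure probability $\delta$ has price $M^{-a}\log\frac1\delta$. We consider subroutines that call only the derivative oracles at the current point, with a fixed, sufficiently large regularization parameter. Two Kraft-type inequalities characterize, up to constants, all attainable worst-case tail bounds on their cost. With accuracy floor $\bar\epsilon$, not knowing the step length costs a factor $\Theta(\log\log\frac1{\bar\epsilon})$ in expectation, and $\Theta(\log\frac1{\bar\epsilon})$ if an exponential tail is required. With inexact function values, the logarithmic loss extends to the dimension-free cost bounds of any optimization method that serves a range of target accuracies at once.

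**Keywords:** cubic regularization, stochastic oracles, adaptive accuracy, optional stopping, lower bounds, high probability.

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\phi(x),$$
where $\phi\ge\phi^*$ has an $L$-Lipschitz gradient and an $L_H$-Lipschitz Hessian. Access to $\phi$ is through the oracles of Scheinberg and Xie [14]. Each call uses fresh randomness, and the law of its answer depends only on its inputs.

**Stochastic zeroth order oracle (SZO).** On input $x$, it returns an estimate $f(x)$ of $\phi(x)$. Sub-exponential errors are allowed in [14]. We need only two special cases: exact values, and errors bounded by a constant $\epsilon_f$.

**Stochastic first order oracle (SFO).** On input $x$, $M_1>0$ and $\delta_1\in(0,\frac12)$, it returns $g$ with
$$\mathbb P(\|g-\nabla\phi(x)\|\le\kappa_gM_1)\ge1-\delta_1 .$$

**Stochastic second order oracle (SSO).** On input $x$, $M_2>0$ and $\delta_2\in(0,\frac12)$, it returns a symmetric $H$ with
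$$\mathbb P(\|H-\nabla^2\phi(x)\|\le\kappa_HM_2)\ge1-\delta_2 .$$

Here $\kappa_g,\kappa_H>0$ are constants. A call *fails* if its error exceeds the stated bound. Writing $\log$ for $\log_2$, we price calls to the three oracles at
$$1,\qquad \max\{1,M_1^{-a}\}\log\tfrac1{\delta_1},\qquad \max\{1,M_2^{-a'}\}\log\tfrac1{\delta_2},\tag{1}$$
where $0<a'\le2a$. The usual sample sizes correspond to $a=a'=2$. Every call costs at least 1.

Cubic regularization computes its step $s$ from the model
$$m(s)=g^Ts+\tfrac12s^THs+\tfrac\sigma3\|s\|^3 .$$
Given a floor $\bar\epsilon>0$, let $\mu=\bar\epsilon/\sigma$. We call the triple $(g,H,s)$ *accurate* if
$$\|g-\nabla\phi(x)\|\le\kappa_g\max\{\|s\|^2,\mu\},\qquad\|(H-\nabla^2\phi(x))s\|\le\kappa_H\max\{\|s\|^2,\mu\}.\tag{2}$$
The analysis in [14] needs (2) with probability $1-\delta$ at every iteration. The condition lets long steps use cheap estimates. It is also circular, because $s$ is known only after the estimates have been bought. We determine the cost of resolving this circularity.

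**Related work.** Step-dependent conditions like (2) appear in [5, 11]. They are usually handled by using the previous step length [17] or by refining the estimates within an iteration; see the survey [2]. The halving loop of [14] is of the second kind. The later paper [15] removes the loop and always requests the floor accuracy. Its Remark 1 leaves open how to implement step-dependent inputs. Sample costs of adaptive methods are bounded in [10, 15]. The lower bounds in [1, 16] concern a single target accuracy and do not address tails. An impossibility result for relative accuracy of terminating subroutines is given in [18]. Condition (2), with its floor and failure probability, can be enforced, and our question is its price.

The closest techniques come from sequential statistics. Farrell [9] proved that testing the sign of a mean of unknown size costs an iterated logarithm, and summable failure probabilities are the standard remedy [13]. Our first inequality adapts the change-of-measure argument used for such results in [6]. Its entropy form is analogous to the gap entropy of [7]. Our second inequality arises because an oracle call promises nothing at confidence levels other than the requested one. A budget must therefore be divided among scales. Related losses occur for restart strategies [12] and fixed-budget bandits [3].

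**Our contributions.**

1. We disprove the complexity theorem of [14], even for Gaussian noise (Theorems 1 and 2). The results of [15] are not affected.
2. For $\sigma\ge\kappa_g+\kappa_H$, we characterize the cost tails of all subroutines that enforce (2) using SFO and SSO at the current point (Theorem 9). Every attainable tail is achieved, up to constants, by a fixed schedule of calls. This answers the question in [15] with matching bounds.
3. We give matching bounds on the exponential cost tails that an arbitrary optimization method can guarantee for several target accuracies at once. These bounds are dimension-free and assume small, bounded errors in the function values (Theorem 11).

Proofs are given in the appendices.

## 2. Cubic regularization with a halving loop

A step is allowed in [14] if, for a fixed $\kappa_\theta\in(0,1)$,
$$s^Tg+s^THs+\sigma\|s\|^3=0,\quad s^THs+\sigma\|s\|^3\ge0,\quad\|\nabla m(s)\|\le\kappa_\theta\min\{1,\|s\|\}\|g\|.\tag{3}$$
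By [4, Theorem 3.1], a global minimizer of $m$ satisfies
$$(H+\sigma\|s\|I)s=-g,\qquad H+\sigma\|s\|I\succeq0,\tag{4}$$
and hence (3). We restate Algorithms 1 and 2 of [14] as one method.

> **Algorithm 1: Stochastic adaptive regularization with cubics (SARC), with the halving loop**
>
> **Parameters:** $\gamma,\theta\in(0,1)$, $\delta\in(0,\frac12)$, $\sigma_0\ge\sigma_{\min}>0$, and $M,\bar\epsilon,\epsilon_f'>0$.
>
> At iteration $k=0,1,\dots$, set $\sigma=\sigma_k$, $\mu=\bar\epsilon/\sigma$ and $M_1=M_2=M$.
>
> 1. Call SFO with $(M_1,\delta/2)$ and SSO with $(M_2,\delta/2)$ at $x_k$. Compute $s$ satisfying (3).
> 2. If $M_1\le\max\{\|s\|^2,\mu\}$ and $M_2\le\max\{\|s\|,\mu/\|s\|\}$, exit to step 3. Otherwise set $M_1\leftarrow\max\{M_1/2,\mu\}$ and $M_2\leftarrow\max\{M_2/2,\sqrt\mu\}$, and return to step 1.
> 3. Let $x_k^+=x_k+s$. If $f(x_k)-f(x_k^+)+2\epsilon_f'\ge-\theta m(s)$, set $x_{k+1}=x_k^+$ and $\sigma_{k+1}=\max\{\gamma\sigma,\sigma_{\min}\}$. Otherwise set $x_{k+1}=x_k$ and $\sigma_{k+1}=\sigma/\gamma$.

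A point is $\epsilon$-stationary if its gradient has norm at most $\epsilon$. Let $T_\epsilon=1+\min\{k:\|\nabla\phi(x_k^+)\|\le\epsilon\}$. Theorem 8 of [14] states that $\mathbb P(T_\epsilon>t)$ decays exponentially once $t$ exceeds a constant times $\epsilon^{-3/2}$.

In both examples below, function values and Hessians are exact, and steps are global minimizers of $m$. The parameters $\gamma,\theta,\delta,\sigma_0,\sigma_{\min},M,\kappa_g$ are arbitrary and fixed, and $C$ depends only on them.

**Theorem 1 (The method can stall forever)** *Let $\phi(x)=\frac12\|x\|^2$ on $\mathbb R^2$ and $x_0=(1,0)$. There is an unbiased SFO such that, for all sufficiently small $\epsilon$, all $\bar\epsilon\le\epsilon$ and all $\epsilon_f'\le1$,*
$$\mathbb P(T_\epsilon<\infty)\le C\epsilon^{\delta/4}.$$

**Theorem 2 (Gaussian noise)** *Let $n=1$, and let the SFO add centered Gaussian noise of standard deviation $\kappa_gM_1/\sqrt{2\ln(2/\delta_1)}$. For every sufficiently small $\epsilon$, there is a convex $\phi$ with $L,L_H\le1$ and $\phi(x_0)-\phi^*\le3$ such that, for all $\bar\epsilon\le\epsilon$, $\epsilon_f'\le\epsilon^2$ and $t\ge1$,*
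$$\mathbb P(T_\epsilon\le t)\le C\,t\,\epsilon^{3/2}\big(\ln\ln\tfrac1\epsilon\big)^{-1/4}.$$

**Remark 3** Both examples meet the hypotheses of [14, Theorem 8] when $\bar\epsilon=\epsilon_f'=\epsilon^2$ and $\epsilon$ is small. An exact SZO has arbitrarily small noise parameters, so the probability $p$ in that theorem can be taken arbitrarily close to $1-\delta$.

The gap is in [14, Lemma 3], which applies the guarantee for a single call to the call on which the loop exits. A failed call can produce a long step, and a long step ends the loop. The exit test therefore selects failures.

## 3. Elements of cost analysis

Fix $\sigma$, $\mu$ and $\delta\in(0,\frac12)$, and set
$$J=\lceil\log(1/\mu)\rceil,\qquad w_j=2^{aj}.$$
We assume $J\ge4$. From here on, constants may depend on $a,\delta,\sigma,\kappa_g,\kappa_H$, but not on $J$ or the dimension.

**Definition 4 (Reliable subroutine)** *A subroutine is a possibly randomized rule that calls SFO and SSO at a given point $x$, with adaptively chosen inputs, and returns a triple satisfying (3). It may know all the constants above. It is reliable if, for every $\phi$, $x$ and valid oracles, it returns an accurate triple with probability at least $1-\delta$. Its cost $W$ is the total price of its calls, with $W=\infty$ if it never returns.*

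**Definition 5 (Level and overhead)** *Let $s^*$ be a longest global minimizer of the model with exact derivatives at $x$. The level of $x$ is the least $j\in\{0,\dots,J-1\}$ with $\|s^*\|^2\ge2^{-j}$, or $J$ if there is none. At level $j$, the overhead is $R=W/w_j$. For a given subroutine, let*
$$q_j(B)=\sup\mathbb P(W>B),$$
*where the supremum is over all instances of level $j$ and all valid oracles.*

**Assumption 1** $\sigma\ge\kappa_g+\kappa_H$.

This covers every $\sigma$ above the threshold $\sigma_c$ of [14], beyond which that analysis relies on accurate models to make $\sigma_k$ decrease.

**Lemma 6** *Let Assumption 1 hold. Suppose that $\|g-\nabla\phi(x)\|\le\kappa_gr^2$ and $\|H-\nabla^2\phi(x)\|\le\kappa_Hr$, where $0<4r\le\|s^*\|$. Then every global minimizer $s$ of $m$ has $\|s\|>r$.*

A subroutine that is told the level $j$ therefore needs only one pair of calls, with $M_1=2^{-j-4}$ and $M_2=\sqrt{M_1}$, at cost $\Theta(w_j)$. The overhead measures the price of not being told.

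**Proposition 7 (Constraints on reliable subroutines)** *Let Assumption 1 hold. Set $\eta=\frac12-\delta$ and $A=(\sigma/\kappa_g)^a\sum_{i\ge0}(i+2)2^{-ai}$. Every reliable subroutine has the following properties.*

*(i) For all $B_0,\dots,B_{J-1}>0$,*
$$\sum_{j<J}\big(2\eta-q_j(B_j)\big)_+\,2^{-AB_j/w_j}\le1 .$$

*(ii) For all $0<B\le\eta w_{J-1}/A$,*
$$\sum_{j<J}w_j\Big(\log\frac{\eta}{q_j(B)}\Big)_+\le AB .$$

These turn out to be the only constraints. To state this, we describe a desired tail bound by its exponents.

**Definition 8 (Admissible profile)** *A profile is a family of nondecreasing functions $u_j:(0,w_J]\to\{0\}\cup[1,\infty)$, $0\le j<J$. Let $t_j=\inf\{B/w_j:u_j(B)>0\}$, with $\inf\emptyset=\infty$. The profile is admissible if*
$$\text{(I)}\quad\sum_{j<J}2^{-t_j}\le1,\qquad\qquad\text{(II)}\quad\sum_{j<J}w_ju_j(B)\le B\quad\text{for all }B\le w_J .$$

Condition (II) implies $t_j\ge1$. The following subroutine realizes any admissible profile. Unlike the halving loop, it revisits coarse accuracies with increasing confidence.

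> **Algorithm 2: A reliable subroutine for an admissible profile**
>
> A *round* with inputs $(M_1,\delta')$ calls SFO with $(M_1,\delta')$ and SSO with $(\sqrt{M_1},\delta')$, and computes a global minimizer $s$ of $m$. If $M_1\le\max\{\|s\|^2,\mu\}$, the subroutine returns $(g,H,s)$.
>
> 1. Take the numbers $B\in\{w_J,w_J/2,w_J/4,\dots\}$ with $B\ge1$ in increasing order. At stage $B$, let $S=\{j:u_j(B)>0\}$. If $S\ne\emptyset$, let $d=\max S$ and run, for each $j\in S$, a round with
> $$M_1=2^{-j-4},\qquad\delta'=\tfrac{\delta}{16}\,2^{-u_j(B)-B/w_d-(d-j)}.$$
> 2. Run a round with inputs $(2^{-J},\delta/4)$.

## 4. High probability cost bounds

**Theorem 9 (Characterization of attainable tails)** *Under Assumption 1 there is a constant $C_0\ge1$ for which the following hold.*

*(a) For every reliable subroutine, there is an admissible profile such that*
$$q_j(B/C_0)\ge C_0^{-1}2^{-u_j(B)}\qquad\text{for all }j<J,\ B\le w_J .$$

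*(b) For every admissible profile, Algorithm 2 is reliable, always has $W\le C_0w_J$, and satisfies*
$$q_j(C_0B)\le2^{-u_j(B)}\qquad\text{for all }j<J,\ B\le w_J .$$
*Its reliability does not require Assumption 1.*

**Corollary 10** *Let Assumption 1 hold.*

*(i) (Expected cost.) Let $m_j$ be the worst-case value of $\mathbb ER$ at level $j$, and let $\pi$ be a probability vector on $\{0,\dots,J-1\}$. Some reliable subroutine has $m_j=O(1+\log\frac1{\pi_j})$ for all $j<J$. Every reliable subroutine has*
$$\sum_j\pi_jm_j=\Omega\Big(1+\sum_j\pi_j\log\tfrac1{\pi_j}\Big).$$
*The optimal worst-case expected overhead is $\Theta(\log J)$.*

*(ii) (Exponential tails.) The least $K$ for which some reliable subroutine has $\mathbb P(R>t)\le2\cdot2^{-t/K}$, for all instances and all $t>0$, is $\Theta(J)$.*

*(iii) (Nearly exponential tails.) Let $\psi\ge0$ be nondecreasing with $\int_1^\infty\psi(t)t^{-2}dt<\infty$. There is a $K$ independent of $J$ for which some reliable subroutine has*
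$$\mathbb P(R>Kt)\le2^{-\psi(t)}\qquad\text{for all instances and all }t\ge\log J .$$
*No such $K$ exists for $\psi(t)=t/\log t$.*

The obstruction behind (II) also applies to complete optimization methods. Consider instances of any dimension with
$$x_0=0,\qquad L\le2,\qquad L_H\le1,\qquad\phi(0)-\phi^*\le2,$$
and an SZO with errors bounded by $\epsilon_f$. A method may be randomized, may know all these constants, and may call all three oracles anywhere. Let $\epsilon_j=2^{-j}$. Let $W_j$ be the price paid before the first call at an $\epsilon_j$-stationary point, or $\infty$ if there is no such call.

**Theorem 11 (Arbitrary methods)** *Let $0<\epsilon_f\le\epsilon_J^{3/2}/64$ and $r_0,\dots,r_J\ge0$. Consider the guarantee*
$$\mathbb P(W_j>tw_j)\le2^{-r_jt}\qquad\text{for all instances and all }0\le j\le J.\tag{5}$$
*There is a constant $C$, depending only on $a,\kappa_g,\kappa_H$, such that:*

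*(a) If some method satisfies (5) for all $t$ beyond a threshold that is independent of the instance, then $\sum_jr_j\le C$.*

*(b) If $\sum_jr_j\le1/C$, then some method satisfies (5) for all $t\ge16\epsilon_j^{-3/2}/r_j$.*

**Remark 12**

1. Algorithm 2 does not use $\kappa_g$ or $\kappa_H$. For every $\sigma$, it provides (3) and the conclusion of [14, Lemma 3], which are the properties of the loop used in that analysis. (If $J<4$, one round with inputs $(\mu,\delta/2)$ does the same.)
2. Given a guess $\hat\jmath$ of the level, for example from the previous step, take $\pi_j\propto(1+|j-\hat\jmath|)^{-2}$. The expected overhead is then $O(\log(2+|j-\hat\jmath|))$. Thus the factor $\log J$ need not be paid at every iteration of a run.
3. By Theorem 11, a method built for one target accuracy has a constant tail rate. The best rate common to all $J+1$ targets is $\Theta(1/J)$.
4. Theorem 9 does not cover subroutines that use function values or other query points. Also, (II) and Theorem 11(a) are worst-case statements over valid oracles. We do not claim them for a fixed light-tailed distribution whose samples can be pooled.

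## Appendix A. Proofs of Theorems 1 and 2

Take $\epsilon$ so small that $\mu\le\epsilon/\sigma_{\min}\le\min\{1,M^2\}$. Then $M_1,M_2\le M$ throughout. The values of $M_1$ are $M,M/2,\dots$, followed by $\mu$. The loop exits at $M_1=\mu$ at the latest, because by then $M_2=\sqrt\mu$.

**Proof of Theorem 1** The SFO returns $x$ with probability $1-\delta_1$, and each of the two *outliers* $x\pm DM_1^{-2}e_2$ with probability $\delta_1/2$. This oracle is valid and unbiased. With $\tau_0=\max\{1,M\}$, choose $D$ so that
$$D>M^2(1+\sqrt M),\qquad\theta D>2M^2+4M^{3/2},\qquad D\ge M^2(\tau_0+\sigma_{\min}\tau_0^2).\tag{6}$$
Since $H=I$, the step is $s=-\tau g/\|g\|$, where $\tau+\sigma\tau^2=\|g\|$. It follows that $-m(s)\ge\tau\|g\|/2$.

Suppose $x_k=ye_1$ with $0<y\le1$. If the loop exits on an exact gradient, then $x_k^+=\sigma\tau^2e_1$, which has the same form.

*An exit on an outlier is rejected.* At such an exit, $\tau^2\ge M_1$. Otherwise $M_1=\mu$, and $\|g\|=\tau+\sigma\tau^2\le\sqrt M+1$, which contradicts $\|g\|\ge D/M^2$. Hence $\tau\|g\|\ge DM^{-3/2}$. By convexity, $\phi$ decreases by at most $y\tau\le\tau$. The acceptance ratio is therefore at most
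$$\frac{2(\tau+2)}{\tau\|g\|}\le\frac{2M^2+4M^{3/2}}D<\theta .$$
So all iterates have the form $ye_1$ with $0<y\le1$. Moreover, an outlier has $|g_2|\ge y$. Its trial point lies on the line through $ye_1$ with direction $g$, and so has norm at least $y/\sqrt2$.

*Exact exits are rare.* If $M_1\le M\sqrt{\sigma_{\min}/\sigma}$, then by (6) an outlier has
$$\|g\|\ge\frac{D\sigma}{\sigma_{\min}M^2}\ge\tau_0+\sigma\tau_0^2 .$$
Then $\tau\ge\tau_0$, and the loop exits. An exact gradient causes an exit only if $M_1\le z/\sigma$, where $z=\max\{y,\bar\epsilon\}$.

The interval $(z/\sigma,\,M\sqrt{\sigma_{\min}/\sigma}\,]$ contains at least $\log(M\sqrt{\sigma_{\min}\sigma}/z)-1$ values of $M_1$. An exact exit requires that none of them produce an outlier. Since $1-\delta/2\le2^{-\delta/2}$, this has probability at most
$$\Big(\frac{2z}{M\sqrt{\sigma_{\min}\sigma}}\Big)^{\delta/2}.$$
Until an exact exit occurs, $y$ stays fixed and $\sigma$ grows by the factor $1/\gamma$ at each iteration. Summing a geometric series, the conditional probability of ever making an exact exit from $ye_1$ is at most $Cz^{\delta/2}$.

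*Conclusion.* Let $y_*=\sqrt{2\epsilon/\sigma_{\min}}+2\epsilon<1$. From $y>y_*$, an exact trial point has norm $\sigma\tau^2>2\epsilon$, since otherwise $y=\tau+\sigma\tau^2\le y_*$. Thus no trial point is $\epsilon$-stationary while $y>y_*$, and the first iterate with $y\le y_*$, if there is one, has $y>2\epsilon$. Outlier trial points from this iterate have norm greater than $\epsilon$. Hence $T_\epsilon<\infty$ requires an exact exit from it, which has probability at most $Cy_*^{\delta/2}=O(\epsilon^{\delta/4})$. ∎

**Proof of Theorem 2** Let $x_0=0$. Let $\phi'=-2\epsilon$ on $(-\infty,1/\epsilon]$ and $\phi'=0$ on $[1/\epsilon+1,\infty)$. Join these pieces by a fixed smooth monotone transition, scaled by $\epsilon$. The stated bounds on $\phi$ hold for small $\epsilon$.

Consider an iteration with $x_k\le1/(2\epsilon)$. Each answer is $g=-2\epsilon+\beta M_1\xi$, where $\beta>0$ is a constant and $\xi$ is standard normal. Since $H=0$, we have $s^2=|g|/\sigma$ and $-m(s)=\frac23\sigma|s|^3$. Acceptance implies $\frac23\theta\sigma|s|^3\le2\epsilon|s|+2\epsilon^2$, and hence
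$$|s|\le C\big(\sqrt{\epsilon/\sigma}+\epsilon^{2/3}\big).\tag{7}$$
An exit with $M_1\ge\sqrt\epsilon$ has $s^2\ge\sqrt\epsilon$, so it is rejected when $\epsilon$ is small.

At least $\frac13\ln\frac1\epsilon$ values of $M_1$ lie in $[\sqrt\epsilon,1]$. At each of them $M_2\le\sqrt{M_1}$, so the loop exits if $\xi\le-\sigma/\beta$. Put $\sigma_*=\beta(\ln\ln\frac1\epsilon)^{1/2}$. If $\sigma\le\sigma_*$ and $\epsilon$ is small, each of these events has probability at least $(\ln\frac1\epsilon)^{-2/3}$. The acceptance probability is then at most
$$\exp\big(-\tfrac13(\ln\tfrac1\epsilon)^{1/3}\big)\le\sigma_*^{-1/2}.$$
Combine this with (7) when $\sigma\le\sigma_*$, and use (7) alone when $\sigma>\sigma_*$. In both cases the conditional mean of $|x_{k+1}-x_k|$ is $O(\sqrt{\epsilon/\sigma_*})$. Apply Markov's inequality to the path length, stopped when an iterate first exceeds $1/(2\epsilon)$. The probability that this happens within $t$ iterations is $O(t\epsilon^{3/2}\sigma_*^{-1/2})$.

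Before that time, an $\epsilon$-stationary trial point requires $|s|\ge1/(2\epsilon)$, and so $|g|\ge\sigma_{\min}/(4\epsilon^2)$. The values of $M_1$ in one iteration sum to at most $3M$, so the returned $g$ has $\mathbb E|g|\le2\epsilon+3\beta M$. Such a trial point therefore has probability $O(\epsilon^2)$ per iteration. Adding the two bounds proves the theorem. ∎

## Appendix B. Proofs of Lemma 6 and Proposition 7

**Proof of Lemma 6** Write $G=\nabla^2\phi(x)$ and $\rho=\|s^*\|\ge4r$, and suppose $\|s\|\le r$. Applying (4) to both models gives
$$(G+\sigma\rho I)(s^*-s)=(g-\nabla\phi(x))+(H-G)s-\sigma(\rho-\|s\|)s .$$
By Assumption 1, the right side has norm at most $\sigma r(r+\rho)$. Also $G\succeq-(\sigma+\kappa_H)rI\succeq-2\sigma rI$, so the left side has norm at least $2\sigma r(\rho-r)$. Together these give $\rho\le3r$, a contradiction. ∎

**Proof of Proposition 7** Work in dimension one with an exact SSO. For $j<J$, let $b_j=\sigma2^{-j}$ and $\phi_j^\pm(y)=\pm b_j\sin(y-x)$. At $x$, these functions have derivative $\pm b_j$, second derivative $0$, and level $j$.

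*No triple is accurate for both signs.* In dimension one, (3) implies $g+Hs+\sigma|s|s=0$. By Assumption 1, an accurate triple therefore satisfies
$$\big|\phi'(x)+\sigma|s|s\big|\le\sigma\max\{s^2,\mu\}.$$
For one of the two signs the left side equals $b_j+\sigma s^2$, which is too large because $b_j>\sigma\mu$.

Say that an SFO call *sees* $j$ if $\kappa_gM_1<b_j$. If it does not see $j$, then $0$ is within its tolerance for $\phi_j^\pm$. The indices seen by a call form a set $\{0,\dots,k\}$, possibly empty. If this set is nonempty, the price $c$ of the call satisfies
$$c\ge(\kappa_g/\sigma)^a\,w_k\log(1/\delta_1).\tag{8}$$

*Part (i).* Define a reference rule for answering SFO calls. A call that sees $\{0,\dots,k\}$ receives $b_j$ with probability $\delta_12^{j-k-1}$ for each $j\le k$, and receives $0$ otherwise. Let $Q$ be the law of the run under this rule.

Let $P_j^\pm$ be the law of the run on $\phi_j^\pm$ when calls that see $j$ are answered exactly and all other calls follow the reference rule. This is a valid oracle, since the reference rule returns $0$ with probability at least $1-\delta_1$.

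Runs that return without a call that sees $j$ have the same law under $P_j^+$ and $P_j^-$. Each such run is inaccurate for at least one sign. By reliability, their total probability is at most $2\delta$.

Let $E_j$ be the event that the run returns with $W\le B_j$, at least one call sees $j$, and all calls that see $j$ receive $b_j$. Then
$$P_j^+(E_j)\ge1-2\delta-q_j(B_j)=2\eta-q_j(B_j).$$
The events $E_j$ are disjoint. Indeed, if $j<j'$, a call that sees $j'$ also sees $j$, and it cannot receive both $b_j$ and $b_{j'}$.

Under $Q$, a call of price $c$ that sees $\{0,\dots,k\}\ni j$ receives $b_j$ with probability $2^{-\lambda}$, where by (8)
$$\lambda=\log\tfrac1{\delta_1}+k-j+1\le(k-j+2)\log\tfrac1{\delta_1}\le Ac/w_j .$$
All other calls have the same answer law under $Q$ and $P_j^+$. Conditioning on the subroutine's own randomness and multiplying along a run gives
$$Q(E_j)\ge2^{-AB_j/w_j}P_j^+(E_j).$$
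Summing over $j$ proves (i).

*Part (ii).* Now use a different valid oracle for $\phi_j^\pm$. A call that does not see $j$ receives $0$. A call that sees $j$ receives $0$ with probability $\delta_1$, and the exact derivative otherwise.

Let the *silent run* be the run in which every answer is $0$, and let $W^0$ be its cost. It depends only on the subroutine's own randomness. Consider its initial calls, up to the last one at which the cumulative price is at most $B$. Let $\Lambda_j$ be the sum of $\log(1/\delta_1)$ over those of them that see $j$. Given the subroutine's randomness, the run on $\phi_j^\pm$ follows the silent run through these calls with probability $2^{-\Lambda_j}$. Summing a geometric series in (8) gives
$$\sum_{j<J}w_j\Lambda_j\le AB .\tag{9}$$

In particular, $\Lambda_{J-1}\le\eta$. If $W^0\le B$, the output of the silent run is inaccurate for one of $\phi_{J-1}^\pm$. Reliability gives
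$$2\delta\ge2^{-\eta}\,\mathbb P(W^0\le B)\ge\mathbb P(W^0\le B)-\eta,$$
so $\mathbb P(W^0>B)\ge\eta$. Let $\lambda_j=\mathbb E[\Lambda_j\mid W^0>B]\ge0$. By Jensen's inequality,
$$q_j(B)\ge\mathbb E\big[\mathbb 1\{W^0>B\}\,2^{-\Lambda_j}\big]\ge\eta\,2^{-\lambda_j}.$$
By (9), $\sum_jw_j\lambda_j\le AB$, which proves (ii). ∎

## Appendix C. Proofs of Theorem 9 and Corollary 10

**Proof of Theorem 9** Both statements remain true when $C_0$ is increased.

*(a)* Take $C_0\ge\max\{2^aA/\eta,\ 2A\log(1/\eta),\ 2/\eta\}$. Define $u_j(B)=\log(\eta/q_j(B/C_0))$ when this quantity is at least 1, and $u_j(B)=0$ otherwise. These functions are nondecreasing, and $q_j(B/C_0)\ge\frac\eta22^{-u_j(B)}$.

Proposition 7(ii) gives $\sum_jw_ju_j(B)\le AB/C_0$ for $B\le w_J$. This proves finiteness and (II). It also shows that $t_j\ge C_0/A\ge2\log(1/\eta)$.

For each $j$ with $t_j<\infty$, choose $B_j$ with $u_j(B_j)>0$, so that $q_j(B_j/C_0)\le\eta/2$. Apply Proposition 7(i) with budgets $B_j/C_0$, and let $B_j/w_j\to t_j$. Since $C_0\ge2A$, we obtain $\sum_j\eta\,2^{-t_j/2}\le1$. As $2^{-t_j/2}\le\eta$, this implies (I).

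*(b) Reliability.* The failure probabilities of the calls at stage $B$ sum to at most $\frac\delta42^{-B/w_d}$. Across the stages with a given $d$, the ratio $B/w_d$ is at least $t_d\ge1$ and doubles from one stage to the next. These stages contribute at most $\frac\delta22^{-t_d}$. By (I), step 1 contributes at most $\delta/2$ in total, and step 2 contributes $\delta/2$.

The last round always returns, since $2^{-J}\le\mu$. If no call fails, the returned triple satisfies (2), because both $M_1$ and $\sqrt{M_1}\|s\|$ are at most $\max\{\|s\|^2,\mu\}$. This argument does not use Assumption 1.

*Cost.* By (1) and $a'\le2a$, stage $B$ costs at most
$$2\cdot16^a\sum_{j\in S}w_j\Big(u_j(B)+\frac B{w_d}+d-j+\log\frac{16}\delta\Big).$$
This is $O(B)$, by (II), the identity $w_j=2^{-a(d-j)}w_d$, and $w_d\le B$. All stages through $B$ therefore cost $O(B)$, and the whole schedule costs $O(w_J)$.

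Finally, suppose $x$ has level $j<J$ and $u_j(B)>0$. There is a stage $B'\in[B,2B]$, and it contains a round for $j$. By Lemma 6 with $r^2=2^{-j-4}$, this round returns unless one of its two calls fails. The probability of such a failure is at most $2^{-u_j(B')}\le2^{-u_j(B)}$. ∎

**Proof of Corollary 10** For the upper bounds we give admissible profiles and apply Theorem 9(b). Budgets above $w_J$, and level $J$, are covered by the sure bound $W\le C_0w_J$. Each profile is zero outside the stated range.

*(i)* Let $c=1-2^{-a/2}$, and set
$$u_j(B)=c\sqrt{B/w_j}\qquad\text{when }B/w_j\ge\max\{c^{-2},\log(1/\pi_j)\}.$$
Condition (I) is immediate, and (II) follows from $\sum_{j:w_j\le B}c\sqrt{Bw_j}\le B$. Integrating the resulting tail bound gives $m_j=O(1+\log\frac1{\pi_j})$.

For the lower bound, take the profile from Theorem 9(a). If $C_0^2m_jw_j<B\le w_J$, Markov's inequality gives $q_j(B/C_0)<1/C_0$, so $u_j(B)>0$. Hence
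$$C_0^2m_j\ge\min\{t_j,2^{a(J-j)}\}\ge1 .$$
By (I), $Z=\sum_{j<J}2^{-C_0^2m_j}$ is bounded by a constant. Gibbs' inequality gives
$$C_0^2\sum_j\pi_jm_j\ge\sum_j\pi_j\log\tfrac1{\pi_j}-\log Z .$$
Together with $C_0^2m_j\ge1$, this proves the claim. The uniform $\pi$ gives $\Theta(\log J)$.

For the other two lower bounds, take $B=w_J$ in Theorem 9(a) and use (II). This gives
$$\sum_{i=1}^J2^{-ai}\log\frac1{q_{J-i}(w_J/C_0)}=O(1).\tag{10}$$
At level $J-i$, the event $W>w_J/C_0$ is the event $R>2^{ai}/C_0$.

*(ii)* The profile $u_j(B)=B/(Jw_j)$, for $B/w_j\ge J$, is admissible and gives $K=O(J)$. Conversely, the assumed tail bound makes the $i$-th term of (10) at least $1/(C_0K)-2^{-ai}$. Hence $K=\Omega(J)$.

*(iii)* Let $I=(1-2^{-a})^{-1}\int_1^\infty(1+\psi(t))t^{-2}dt\ge1$. By monotonicity of $\psi$, the sum of $(1+\psi(t))/t$ over any geometric progression in $[1,\infty)$ with ratio $2^a$ is at most $I$. Therefore
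$$u_j(B)=1+\psi\big(B/(Iw_j)\big)\qquad\text{when }B/(Iw_j)\ge\log J$$
satisfies (II). It satisfies (I) because $t_j\ge\log J$. We may take $K=C_0I$.

Now let $\psi(t)=t/\log t$, and suppose that a fixed $K\ge1$ works for all $J$. The $i$-th term of (10) is at least $1/(C_0Kai)$ whenever $2^{ai}\ge C_0K\log J$. These indices run from $O(\log\log J)$ to $J$, so the sum is unbounded as $J\to\infty$. This contradicts (10). ∎

## Appendix D. Proof of Theorem 11

**Proof** *(a)* Fix a budget $B$ so large that (5) applies with $t=B/w_j$ for every $j\le J$. Let $\chi(y)\in[0,1]$ be a fixed smooth function of $\|y\|^2$ that equals 1 for $\|y\|\le1$ and 0 for $\|y\|\ge2$. For a unit vector $v$ and a radius $\rho$, define
$$\phi_{j,v}(x)=\tfrac12\|x\|^2-2\epsilon_j\,\chi(x/\rho)\,v^Tx .$$
The first three derivatives of the second term are bounded by $C_1\epsilon_j$, $C_1/\rho$ and $C_1/\rho^2$, where $C_1$ is an absolute constant. Also $\phi_{j,v}(0)=0$ and $\phi_{j,v}\ge-2$.

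For large $\rho$, these functions belong to the class and have no $\epsilon_j$-stationary point with $\|x\|\ge\rho$. Any other $\epsilon_j$-stationary point has $\|x-2\epsilon_jv\|\le\epsilon_j$, and hence $v^Tx\ge\epsilon_j$. Since $a'>0$, we may also take $\rho$ so large that an SSO call with $\kappa_HM_2<C_1/\rho$ costs more than $B$.

Use the following valid oracles.

- The SZO returns $\frac12\|x\|^2$ if this is within $\epsilon_f$ of $\phi_{j,v}(x)$, and the exact value otherwise.
- The SSO returns the identity if $\kappa_HM_2\ge C_1/\rho$, and the exact Hessian otherwise.
- The SFO returns $x$ if $\kappa_gM_1\ge C_1\epsilon_j$. Otherwise it returns $x$ with probability $\delta_1$, and the exact gradient with probability $1-\delta_1$.

Let the silent run be the run in which all answers are the exact ones for $\frac12\|x\|^2$. It does not depend on $j$ or $v$. Let $\Lambda_j$ be the sum of $\log(1/\delta_1)$ over its SFO calls within budget $B$ that have $\kappa_gM_1<C_1\epsilon_j$. As in (9),
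$$\sum_{j\le J}w_j\Lambda_j\le A'B,\qquad A'=\frac{(C_1/\kappa_g)^a}{1-2^{-a}} .$$

Condition on the method's randomness. Consider the calls of the silent run within the budget, together with the next call if there is one. There are at most $B+1$ of them. Draw $v$ uniformly from the unit sphere. By Chebyshev's inequality, the probability that one of their points has both $\|x\|\le2\rho$ and $|v^Tx|\ge\epsilon_f/2$ is at most $16(B+1)\rho^2/(n\epsilon_f^2)$. Choose $n$ so that this is at most $\frac12$.

Outside this event, none of these points is $\epsilon_j$-stationary, and all SZO and SSO answers within the budget agree with the silent run. The SFO answers agree with it with probability $2^{-\Lambda_j}$, and then $W_j>B$. Averaging over $v$ and the method's randomness, and using Jensen's inequality, we obtain
$$2^{-r_jB/w_j}\ge\tfrac12\,2^{-\mathbb E\Lambda_j}.$$
Thus $B\sum_jr_j\le\sum_jw_j+A'B$. Letting $B\to\infty$ gives $\sum_jr_j\le A'$.

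*(b)* We first give a standard trust-region method for the single target $\epsilon_j$. Put $h=\sqrt{\epsilon_j}/4$, so that $\epsilon_f\le h^3$. At the current point $x$, call SFO with $(h^2/\kappa_g,\frac14)$ and SSO with $(h/\kappa_H,\frac14)$. Let $s$ minimize $g^Ts+\frac12s^THs$ over $\|s\|\le h$. Move to $x+s$ if $f(x+s)\le f(x)-2\epsilon_f$. The value of $\phi$ never increases, and an iteration costs at most $C_2w_j$ for a constant $C_2$.

By [8, Corollary 7.2.2], there is a $\lambda\ge0$ with
$$(H+\lambda I)s=-g,\qquad H+\lambda I\succeq0,\qquad\lambda(h-\|s\|)=0 .$$
Hence $z=\|g+Hs\|$ equals $\lambda h$, and the model value is at most $-hz/2$. With conditional probability at least $\frac12$, neither call fails. In that case Taylor's theorem gives
$$\|\nabla\phi(x+s)\|\le z+3h^2,\qquad\phi(x+s)\le\phi(x)-hz/2+2h^3 .$$
If, in addition, $x+s$ is not $\epsilon_j$-stationary, then $z>13h^2$. The value of $\phi$ then decreases by at least $4h^3\ge4\epsilon_f$, and the step is accepted. This can happen at most $32\epsilon_j^{-3/2}$ times. By the Azuma–Hoeffding inequality, $k\ge128\epsilon_j^{-3/2}$ iterations pass without an $\epsilon_j$-stationary trial point with probability at most $e^{-k/8}$.

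Now interleave these methods for all $j$ with $r_j>0$, executing iteration $k$ of method $j$ at time $kw_j/r_j$. The price paid by time $\tau$ is at most $C_2\tau\sum_jr_j$. This is at most $\tau/16$ when $\sum_jr_j\le1/(16C_2)$.

Within the budget $tw_j$, method $j$ therefore completes $k=\lfloor16r_jt\rfloor$ iterations. For $t\ge16\epsilon_j^{-3/2}/r_j$ we have $k\ge8r_jt\ge128\epsilon_j^{-3/2}$. Hence $\mathbb P(W_j>tw_j)\le e^{-r_jt}\le2^{-r_jt}$. ∎
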